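# A short convergence proof for the general parameterized proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Li, Dai and Li proposed a relaxed, parameterized proximal point algorithm (GR-PPA) for multi-block separable convex programming, and proved that it converges globally with an ergodic $\mathcal O(1/t)$ rate. We give a shorter, self-contained proof of both statements, for all admissible parameters and with the same constant. One completion of squares shows that the proximal matrix is positive definite. One substitution turns the steps of the algorithm into an inequality for the Lagrangian gap, from which both statements follow in a few lines. The proof also covers a larger parameter region.

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|z\|_G^2=\langle z,Gz\rangle$ for a symmetric matrix $G$. Sums over $i$ run from $1$ to $p$, where $p\ge2$.

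The problem under study is

$$
\min\Big\{\sum_i f_i(x_i)\ \Big|\ \sum_i A_ix_i=b,\ \ x_i\in\mathcal X_i\Big\}. \tag{1.1}
$$

Here $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex (hence continuous), $\mathcal X_i\subset\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$.

**Assumption 1.1.** *The Lagrangian of (1.1) has a saddle point, and every $A_i$ has full column rank.*

This is the assumption of Bai, Li, Dai and Li [1], whose "solution set" $\Omega^*$ consists of saddle points.

The proximal point algorithm (PPA) goes back to Martinet [10] and Rockafellar [12], and a relaxed form was analyzed by Eckstein and Bertsekas [4]. He and Yuan [7] and Gu, He and Yuan [5] treated splitting methods as PPAs in suitable metrics. Following this idea, Bai, Zhang and Li [2] designed a parameterized method for two blocks, which was extended to GR-PPA in [1]. The main result of [1] is the global convergence of GR-PPA together with its ergodic rate (Theorems 2.1 and 2.3 there).

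Short analyses of the abstract PPA are known. Li and You [8] gave a simple proof of rates for the relaxed method, and Gu and Yang [6] found its optimal ergodic constant. Lu and Yang [9] proved the ergodic rate of the unrelaxed method in four lines, using the Lagrangian gap. Such results apply to GR-PPA only after one has shown that its matrix is positive definite and that its steps form a proximal step for that matrix. These two facts take up most of the proof in [1], and we know of no shorter treatment of them.

This paper shortens the complete argument, from the steps of the algorithm to the two theorems, in three ways.

1. **The matrix.** In [1], two matrix congruences eliminate the multiplier and leave a dense $p\times p$ block matrix, whose definiteness still has to be checked. We complete the squares in the primal blocks instead. What is left is a single number.
2. **The steps.** In [1, (2.12)–(2.19)], four chains of calculation connect the steps with the matrix. We express the constraint residual through the multiplier increment. Each required identity is then a one-line substitution.
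3. **The estimates.** In [1], the contraction and the rate come from separate calculations with a variational inequality, and the proof of convergence is referred to [2]. Here one inequality gives the contraction, identifies the limit and gives the rate.

The overall strategy, Fejér monotonicity and telescoping in the metric of [1], is classical, and we claim no novelty for it. No result of the cited papers is used in our proofs.

Section 2 contains the algorithm and the proof. Section 3 settles, by an example, a point of notation in [1] that affects the statement of the rate. Section 4 concludes.

## 2 Main results

We first recall the algorithm and its proximal matrix, and then prove convergence and the rate.

### 2.1 Formation of GR-PPA

Fix $\tau>0$. Put $u=(x_1,\dots,x_p)$, $w=(u,\lambda)$, $\Omega=\mathcal X_1\times\dots\times\mathcal X_p\times\mathbb R^m$ and

$$
\phi(u)=\sum_i f_i(x_i),\qquad r(u)=\sum_iA_ix_i-b,\qquad L(u,\lambda)=\phi(u)-\tau\langle\lambda,r(u)\rangle .
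$$

The Lagrangian gap is

$$
Q(w',w)=L(u',\lambda)-L(u,\lambda')=\phi(u')-\phi(u)+\langle w'-w,\mathcal J(w)\rangle, \tag{2.1}
$$

where $\mathcal J(w)=\tau(-A_1^{\mathsf T}\lambda,\dots,-A_p^{\mathsf T}\lambda,\,r(u))$. The last expression is needed only to state the rate as in [1]. The function $Q$ is continuous, convex in $w'$, and satisfies $Q(w',w)=-Q(w,w')$. By the definition of a saddle point, the set of saddle points of $L$ on $\Omega$ is

$$
\Omega^*=\{w^*\in\Omega \mid Q(w^*,w)\le0\ \text{ for all } w\in\Omega\}. \tag{2.2}
$$

For $\varepsilon\in\mathbb R$, the parameter region $\mathcal K$ of [1] consists of the $(\sigma_1,\dots,\sigma_p,s)$ with

$$
s>0,\qquad s\sigma_1>1+(p-1)\tau|\varepsilon|,\qquad s\sigma_i>1+(p-2)\tau^2+\tau|\varepsilon|\quad(i\ge2). \tag{2.3}
$$

Set

$$
c_1=\varepsilon,\qquad c_2=\dots=c_p=\tau,\qquad \alpha_i=\sigma_i+\frac{c_i^2-1}{s},\qquad \bar\sigma_i=\sigma_i+\frac{\tau^2-1}{s}.
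$$

The proximal matrix [1, (2.6)] is the symmetric matrix $G$ given by

$$
\langle w,Gw'\rangle=\sum_i\langle\alpha_iA_ix_i-c_i\lambda,\ A_ix_i'\rangle+\Big\langle s\lambda-\sum_ic_iA_ix_i,\ \lambda'\Big\rangle. \tag{2.4}
$$

From now on, Assumption 1.1 holds and $(\sigma_1,\dots,\sigma_p,s)\in\mathcal K$.

**Lemma 2.1.** *The matrix $G$ is positive definite, and every $\bar\sigma_i$ is positive.*

**Proof.** Let $C=\sum_i|c_i|=|\varepsilon|+(p-1)\tau$. Then (2.3) says that $s\alpha_i>|c_i|C$ for all $i$. Thus $\alpha_i>0$ and $c_i^2/\alpha_i\le s|c_i|/C$, with strict inequality for $i=2$. Summing over $i$, we have

$$
\alpha_1,\dots,\alpha_p>0,\qquad \kappa:=s-\sum_i\frac{c_i^2}{\alpha_i}>0. \tag{2.5}
$$

Completing the squares gives

$$
\|w\|_G^2=\sum_i\frac1{\alpha_i}\|\alpha_iA_ix_i-c_i\lambda\|^2+\kappa\|\lambda\|^2 .
$$

This is positive unless $\lambda$ and all $A_ix_i$ vanish, that is, unless $w=0$. Finally, (2.5) implies $\alpha_i>c_i^2/s$, so $\bar\sigma_i>\tau^2/s$. $\square$

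**Remark 2.1.** The region $\mathcal K$ enters this paper only through (2.5), so all our results hold under (2.5). This condition is strictly weaker: take $p=2$, $s=\tau=\varepsilon=1$ and $(\sigma_1,\sigma_2)=(3/2,4)$. For $p=2$ it is equivalent to the condition in [2, (9)]. The number $\kappa$ is a Schur complement. Related sum conditions occur in [3] and [11].

The following is Algorithm 2.1 of [1]. We write $\mu_i^k$ for the multiplier passed to block $i$. By Lemma 2.1 each subproblem is strongly convex, so it has a unique solution.

---

**Algorithm 2.1** (GR-PPA). Choose $\gamma\in(0,2)$ and $(u^0,\lambda^0)\in\Omega$, and set $\bar\lambda^0=\lambda^0-\frac{\tau+\varepsilon}{s}r(u^0)$. For $k=0,1,\dots$, put $r^k=r(u^k)$ and perform three steps.

**Step 1.** For $i=1,\dots,p$, compute

$$
\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{f_i(x_i)+\frac{\bar\sigma_i}{2}\Big\|A_i(x_i-x_i^k)-\frac{\tau}{\bar\sigma_i}\mu_i^k\Big\|^2\Big\},\qquad d_i^k=A_i(\tilde x_i^k-x_i^k),
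$$

where $\mu_1^k=\bar\lambda^k$ and $\mu_i^k=\bar\lambda^k-\frac{\tau-\varepsilon}{s}(2d_1^k+r^k)$ for $i\ge2$.

**Step 2.** Set $\tilde\lambda^k=\bar\lambda^k-\frac{\tau+\varepsilon}{s}\sum_id_i^k-\frac1s\big[(\tau-\varepsilon)d_1^k+\tau r^k\big]$.

**Step 3.** Set $(u^{k+1},\bar\lambda^{k+1})=(1-\gamma)(u^k,\bar\lambda^k)+\gamma(\tilde u^k,\tilde\lambda^k)$.

---

The algorithm stores multipliers shifted by a multiple of the residual; see [1, (2.14)]. The matrix $G$ refers to the unshifted multipliers

$$
\lambda^k=\bar\lambda^k+\frac{\tau+\varepsilon}{s}\,r(u^k),\qquad \hat\lambda^k=\tilde\lambda^k+\frac{\tau+\varepsilon}{s}\,r(\tilde u^k). \tag{2.6}
$$

Accordingly, put

$$
w^k=(u^k,\lambda^k),\qquad \tilde w^k=(\tilde u^k,\hat\lambda^k)\in\Omega,\qquad \Delta^k=\tilde w^k-w^k .
$$

Since the shift is affine, Step 3 reads $w^{k+1}=w^k+\gamma\Delta^k$.

### 2.2 Convergence analysis of GR-PPA

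Both theorems follow from the next inequality.

**Lemma 2.2.** *For all $k\ge0$ and $w\in\Omega$,*

$$
2\gamma\,Q(\tilde w^k,w)+\gamma(2-\gamma)\|\Delta^k\|_G^2\le\|w^k-w\|_G^2-\|w^{k+1}-w\|_G^2. \tag{2.7}
$$

**Proof.** Write $d_i=d_i^k$ and $e=\hat\lambda^k-\lambda^k$. Since $r(\tilde u^k)=r^k+\sum_id_i$, Step 2 and (2.6) give

$$
\tau r^k=-se-(\tau-\varepsilon)d_1 .
$$

Substitute this for $\tau r^k$ in the middle expression of each of the following lines:

$$
\begin{aligned}
\tau\mu_1^k&=\tau\lambda^k-\tfrac{\tau+\varepsilon}{s}\,\tau r^k&&=\tau\hat\lambda^k+\varepsilon e+\tfrac{\tau^2-\varepsilon^2}{s}\,d_1,\\
\tau\mu_i^k&=\tau\lambda^k-\tfrac{2\tau}{s}\big[\tau r^k+(\tau-\varepsilon)d_1\big]&&=\tau\hat\lambda^k+\tau e\qquad(i\ge2),\\
\tau r(\tilde u^k)&=\tau r^k+\tau\textstyle\sum_id_i&&=\textstyle\sum_ic_id_i-se .
\end{aligned}
$$

The first two lines say that $\tau\mu_i^k=\tau\hat\lambda^k+c_ie+(\bar\sigma_i-\alpha_i)d_i$ for every $i$. Hence the first-order optimality condition of Step 1 is

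$$
\begin{aligned}
f_i(\tilde x_i^k)-f_i(x_i)&\le\langle\bar\sigma_id_i-\tau\mu_i^k,\ A_i(x_i-\tilde x_i^k)\rangle\\
&=\langle\alpha_id_i-c_ie-\tau\hat\lambda^k,\ A_i(x_i-\tilde x_i^k)\rangle .
\end{aligned}
$$

Summing over $i$ gives the first relation below, and the formula for $\tau r(\tilde u^k)$ gives the second:

$$
\begin{aligned}
L(\tilde u^k,\hat\lambda^k)-L(u,\hat\lambda^k)&\le\sum_i\langle\alpha_id_i-c_ie,\ A_i(x_i-\tilde x_i^k)\rangle,\\
L(\tilde u^k,\lambda)-L(\tilde u^k,\hat\lambda^k)&=\Big\langle se-\sum_ic_id_i,\ \lambda-\hat\lambda^k\Big\rangle .
\end{aligned}
$$

By (2.1) and (2.4), their sum is $Q(\tilde w^k,w)\le\langle\Delta^k,G(w-\tilde w^k)\rangle$. This proves (2.7), because its right-hand side equals

$$
2\gamma\langle\Delta^k,G(w-w^k)\rangle-\gamma^2\|\Delta^k\|_G^2=2\gamma\langle\Delta^k,G(w-\tilde w^k)\rangle+\gamma(2-\gamma)\|\Delta^k\|_G^2.\qquad\square
$$

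**Theorem 2.1** (global convergence). *There is a point $w^\infty\in\Omega^*$ such that $w^k\to w^\infty$. The stored iterates $(u^k,\bar\lambda^k)$ have the same limit.*

**Proof.** For any $w^*\in\Omega^*$ we have $Q(\tilde w^k,w^*)=-Q(w^*,\tilde w^k)\ge0$. So (2.7) shows that $\|w^k-w^*\|_G$ is nonincreasing and that $\Delta^k\to0$. By Lemma 2.1 the sequence $\{w^k\}$ is bounded, so some subsequence $w^{k_j}$ tends to a point $w^\infty$.

Then $\tilde w^{k_j}$ and $w^{k_j+1}$ also tend to $w^\infty$, and in particular $w^\infty\in\Omega$. Along this subsequence, (2.7) gives in the limit $Q(w^\infty,w)\le0$ for all $w\in\Omega$. Thus $w^\infty\in\Omega^*$. Taking $w^*=w^\infty$, we see that $\|w^k-w^\infty\|_G$ is nonincreasing and has a subsequence tending to zero, so $w^k\to w^\infty$.

Every saddle point is feasible, so $r(u^k)\to0$, and the last assertion follows from (2.6). $\square$

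**Theorem 2.2** (ergodic rate). *For $t\ge0$, let $\mathbf w_t=\frac1{1+t}\sum_{k=0}^t\tilde w^k$ and $\mathbf u_t=\frac1{1+t}\sum_{k=0}^t\tilde u^k$. Then*

$$
\phi(\mathbf u_t)-\phi(u)+\langle\mathbf w_t-w,\mathcal J(w)\rangle\le\frac{\|w^0-w\|_G^2}{2\gamma(1+t)}\qquad\text{for all } w\in\Omega. \tag{2.8}
$$

**Proof.** The left-hand side is $Q(\mathbf w_t,w)$. By convexity, and by summing (2.7) over $k$,

$$
2\gamma(1+t)\,Q(\mathbf w_t,w)\le2\gamma\sum_{k=0}^tQ(\tilde w^k,w)\le\|w^0-w\|_G^2.\qquad\square
$$

**Remark 2.2.** The rate transfers to the stored iterates. Let $S(u,\lambda)=\big(u,\lambda+\frac{\tau+\varepsilon}{s}r(u)\big)$. Then $Q(Sw',Sw)=Q(w',w)$, because the two multiples of $\langle r(u),r(u')\rangle$ cancel. The average $\bar{\mathbf w}_t$ of $(\tilde u^k,\tilde\lambda^k)$ over $0\le k\le t$ satisfies $S\bar{\mathbf w}_t=\mathbf w_t$. Therefore

$$
Q(\bar{\mathbf w}_t,w)=Q(\mathbf w_t,Sw)\le\frac{\|w^0-Sw\|_G^2}{2\gamma(1+t)}\qquad\text{for all } w\in\Omega. \tag{2.9}
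$$

If $u$ is feasible, then $Sw=w$, and (2.8) holds unchanged for $\bar{\mathbf w}_t$.

## 3 Numerical example

In [1], the symbol $w^k$ first carries the unshifted multiplier and is later reused for the stored one. The proofs there rest on the proximal inequality [1, (2.5)], which concerns the unshifted multiplier. Theorem 2.2 is therefore the statement that is proved in [1]. The following example shows that the other reading is false.

Take $p=2$, $m=n_1=n_2=1$, $f_i=0$, $A_i=1$, $b=0$ and $\mathcal X_i=\mathbb R$. Let $s=\tau=\varepsilon=\gamma=1$ and $\sigma_1=\sigma_2=3$, so that (2.3) holds. Start from $w^0=(0,0,3)$, for which $\bar\lambda^0=\lambda^0=3$. Then

$$
\tilde u^0=(1,1),\qquad\tilde\lambda^0=-1,\qquad\hat\lambda^0=3 .
$$

For $t=0$ and $w=(-1,-1,0)$, the right-hand side of (2.8) is $3/2$. The left-hand side is $-6$ with the unshifted multiplier $\hat\lambda^0$, but it is $2$ with the stored multiplier $\tilde\lambda^0$. Thus the map $S$ cannot be omitted from the bound in (2.9).

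## 4 Concluding remarks

Global convergence and the ergodic rate of GR-PPA both follow from inequality (2.7). Beyond linear algebra, the proof uses only the optimality condition of a convex subproblem, Jensen's inequality and the Bolzano–Weierstrass theorem. The inequalities defining $\mathcal K$ serve only to ensure condition (2.5), which extends the two-block region of [2] to any number of blocks.
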